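\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,times,hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\E}{\mathbb E}
\newcommand{\Sph}{\mathbb S^{d-1}}
\newcommand{\M}{\mathcal M_1}
\newcommand{\F}{\mathrm F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\cas}{cas}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{prop}[lem]{Proposition}
\newtheorem{cor}[lem]{Corollary}
\newtheorem{rem}[lem]{Remark}
\numberwithin{equation}{section}

\title{Support size of sliced Wasserstein barycenters:\\
the exponent $3/4$ for $p\geq2$ in the high-dimensional limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sliced Wasserstein barycenters are computed as clouds of $N$ points. We study the
resulting loss, assuming only that the targets and the barycenter lie in a ball of
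$\R^d$. For the cost $SW_p^p$ with $p\geq2$, we prove that $N$ equally weighted atoms
come within $C_{p,d}N^{-3/4}$ of the best measure on the ball. No larger exponent is
valid in all dimensions, even with free weights: we construct a target for which the
loss is at least $c_{p,d}N^{-3/4-O(p\log d/d)}$ for every $N$. Consequently, for a fixed
number of targets observed through $n$ samples each, $n^{2/3}$ atoms achieve the minimax
excess cost $n^{-1/2}$ in every dimension, while any smaller power of $n$ fails in high
dimension. For equal weights and $d\leq4$, the worst-case loss is $1/N$ up to logarithms.
In the other cases we do not determine the exact exponent for a fixed $d$.
\end{abstract}

\section{Introduction}

A sliced Wasserstein barycenter of probability measures $\mu^1,\ldots,\mu^L$ on $\R^d$
minimizes
\begin{equation}\label{eq:F}
\F(\nu):=\frac1L\sum_{\ell=1}^L SW_p^p(\mu^\ell,\nu),
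\end{equation}
where $SW_p^p$ is the average transport cost between one-dimensional projections. This
variant of the Wasserstein barycenter \cite{AC} was proposed for texture mixing \cite{RPDB}
and developed in \cite{BRPP}. It is usually computed by moving $N$ particles of equal
mass \cite{RPDB,BRPP,TFD}. We ask how large $N$ has to be.

\paragraph{Sparse barycenters and their two errors}
Portales, Pauwels and Cazelles \cite{PPC} consider barycenters with at most $N$ atoms,
computed from $n$ samples of each target. For several divergences, $SW_p^p$ among them,
they prove that the expected cost is within $O(\sqrt{N/n})$ of that of the best measure
with $N$ atoms. They point out that for the Wasserstein cost the effect of the dimension
enters through $N$, and they leave the optimality of their bound open for sliced costs.
To choose $N$, one also needs the approximation error, which compares the best measure
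with $N$ atoms to the best of all measures. For $W_p^p$ this error can be of order
$N^{-p/d}$ \cite{GL}. Our subject is its size for $SW_p^p$.

\paragraph{Known guarantees for sliced costs}
Drawing $N$ independent points from a barycenter gives an error $O(N^{-1/2})$, because
sliced distances inherit one-dimensional rates \cite{BL,Nad}. Bounds for the discrepancy
of half-spaces and for the approximation of zonoids \cite{Mat95,Mat96} raise the exponent
$1/2$ by $O(1/d)$. For a single target whose projections have suitably regular densities,
sampling achieves $O(N^{-p/2})$ \cite{BL,MBW}. Such assumptions exclude gaps in the
projections. When the gaps come from a few clusters, fixing the mass of each cluster
removes their effect, so one might hope that well chosen atoms always achieve $O(1/N)$
for $p=2$. Recent related works compare $W_p$ with $SW_p$ when one measure is discrete
\cite{NWS}, or quantize the projections themselves \cite{ALHK}. To our knowledge, it was
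not known whether any exponent larger than $1/2$ holds in all dimensions, even for $L=1$.

\paragraph{Contribution}
For measures on a ball and $p\geq2$, we show that the worst-case approximation error lies
between
\[
c_{p,d}\,N^{-\frac34-\frac{p(6+\log_2d)}{d-1}}
\qquad\text{and}\qquad
C_{p,d}\,(\log N)^3\,N^{-\frac34-\frac1{\max(d,4)}} .
\]
The largest exponent valid in all dimensions is therefore $3/4$. The upper bound uses
equal weights and is uniform in $L$. The lower bound allows free weights and holds for one
target and all $N$. We deduce that $2/3$ is the least $\alpha$ for which $n^\alpha$ atoms
achieve the minimax statistical rate in all dimensions, for fixed $L$. The upper bound
combines random halving with a quantitative Sard theorem and a Fourier estimate. The lower
bound places small lattices on nested paraboloids.

\paragraph{Notations}
We take $d\geq2$. The closed unit ball of $\R^d$ is $\B$, the set of probability measures
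on it is $\M(\B)$, and $\M^N(\B)$ consists of those with at most $N$ support points. For
$Y\in\B^N$ we put $\nu_Y=\frac1N\sum_i\delta_{y_i}$. The uniform probability on $\Sph$ is
$\sigma$, and $\nu_\theta$ is the image of $\nu$ under $x\mapsto\ip\theta x$. The norm
$\|\cdot\|$ is Euclidean. Positive constants $c,C$ may change from line to line and depend
only on $p$ and $d$ unless stated otherwise.

\paragraph{Organization of the paper}
Section \ref{sec:setting} fixes the setting. Section \ref{sec:main} states the results and
Section \ref{sec:disc} comments on them. Appendices \ref{app:1d} and \ref{app:pairs}
develop the tools for the upper bound, and Appendix \ref{app:proofs} proves both theorems.

\section{Sliced optimal transport and barycenters}\label{sec:setting}

\subsection{Sliced Wasserstein distances}

For a probability measure $\alpha$ on $[-1,1]$, let $H_\alpha$ be its distribution function
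and $Q_\alpha(u)=\min\{t\in[-1,1]:H_\alpha(t)\geq u\}$ its quantile function. For $p\geq1$,
\[
W_p^p(\alpha,\beta)=\int_0^1|Q_\alpha(u)-Q_\beta(u)|^p\,du,\qquad
SW_p^p(\mu,\nu)=\int_{\Sph}W_p^p(\mu_\theta,\nu_\theta)\,d\sigma(\theta).
\]
As $|\cdot|^p$ is $p2^{p-1}$-Lipschitz on $[-2,2]$, all $\mu,\nu,\nu'\in\M(\B)$ satisfy
\begin{equation}\label{eq:lip}
|SW_p^p(\mu,\nu)-SW_p^p(\mu,\nu')|\leq p2^{p-1}SW_1(\nu,\nu').
\end{equation}
In particular, moving a mass $w$ over a distance $\rho$ changes $\F$ by at most $Cw\rho$.
If $\mu_n$ is the empirical measure of $n$ independent draws from $\mu\in\M(\B)$, the
identity $W_1(\alpha,\beta)=\int|H_\alpha-H_\beta|$ and the variance of a binomial law give
\begin{equation}\label{eq:emp}
\E\,SW_1(\mu_n,\mu)\leq n^{-1/2}.
\end{equation}

\subsection{Approximation error of sparse barycenters}

Put $\F^*=\inf_{\M(\B)}\F$. The worst-case approximation errors with free weights and with
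equal weights are
\[
\mathcal E_N=\sup_{\mu^1,\ldots,\mu^L\in\M(\B)}\Big(\min_{\nu\in\M^N(\B)}\F(\nu)-\F^*\Big),
\qquad
\overline{\mathcal E}_N=\sup_{\mu^1,\ldots,\mu^L\in\M(\B)}\Big(\min_{Y\in\B^N}\F(\nu_Y)-\F^*\Big).
\]
Clearly $\mathcal E_N\leq\overline{\mathcal E}_N$. In the terminology of \cite{PPC}, the
two problems are the barycenter with sparse support and the free support barycenter. For
$L=1$ they are optimal and uniform quantization.

\section{Approximation rates for sparse sliced barycenters}\label{sec:main}

Our first result needs no regularity of the targets or of their barycenter.

\begin{thm}[Upper bound]\label{th:upper}
Let $p\geq2$, $L\geq1$ and $\mu^1,\ldots,\mu^L\in\M(\B)$. For every $N\geq2$ there is
$Y\in\B^N$ such that
\[
\F(\nu_Y)-\F^*\leq C_{p,d}\,(\log N)^3\,N^{-\frac34-\frac1{\max(d,4)}}.
\]
In particular $\overline{\mathcal E}_N\leq C'_{p,d}N^{-3/4}$.
\end{thm}

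\begin{rem}[On the assumptions]
The weights $1/L$ in \eqref{eq:F} can be replaced by any probability vector, with the same
proof. On a ball of radius $R$, all our bounds are multiplied by $R^p$.
\end{rem}

\begin{proof}[Sketch of proof]
The full proof is in Appendix \ref{app:upper}. We split a cloud of $M$ points into pairs
and keep one point of each pair at random. At a hyperplane that separates $r$ pairs, the
distribution function of the projection changes by about $\sqrt r/M$. The first order
effect on $\F$ has mean zero. The remainder is large only where the projection has a gap,
that is, where a slab next to the hyperplane contains few points (Lemma \ref{lem:1d}).
We choose the pairs so that, in mean square over directions, only $O(\sqrt M)$ of them
straddle a gap whose width is comparable to the scale of the pairs (Proposition
\ref{prop:gap}). The error is then about $M^{1/4}/M$.
\end{proof}

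\begin{thm}[Lower bound]\label{th:lower}
There is $\mu\in\M(\B)$ such that, for all $p\geq1$, $N\geq1$ and $\nu\in\M^N(\B)$,
\[
SW_p^p(\mu,\nu)\geq c_{p,d}\,N^{-\frac34-\varepsilon_{p,d}},
\qquad \varepsilon_{p,d}:=\frac{p(6+\log_2d)}{d-1}.
\]
Taking all targets equal to $\mu$ gives
$\mathcal E_N\geq c_{p,d}N^{-3/4-\varepsilon_{p,d}}$ for every $L$.
\end{thm}

\begin{proof}[Sketch of proof]
The full proof is in Appendix \ref{app:lower}. We neglect powers of $N$ whose exponent
vanishes as $d\to\infty$. A lattice with $\sqrt N$ points has gaps in its projections for
a fraction $1/\sqrt N$ of the directions. We take $\sqrt N$ small lattices, sheared so
that these sets of directions are disjoint and fill the sphere. We position them so that,
in the directions assigned to one lattice, no other lattice projects into its gaps. For
generic masses of order $1/N$, a measure with fewer atoms errs by $N^{1/4}/N$ on the mass
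lying between typical gaps, and this mass must cross a gap.
\end{proof}

Let now $\F_n$ be the cost \eqref{eq:F} in which each $\mu^\ell$ is replaced by the
empirical measure of $n$ draws, all draws being independent.

\begin{cor}[Number of atoms needed for $n$ samples]\label{cor:stat}
Let $p\geq2$, $N\geq2$ and $\mu^1,\ldots,\mu^L\in\M(\B)$. If $\hat\nu$ minimizes $\F_n$
over $\M^N(\B)$, or over $\{\nu_Y:Y\in\B^N\}$, then
\[
\E\,\F(\hat\nu)-\F^*\leq p2^p\,n^{-1/2}+C_{p,d}N^{-3/4}.
\]
Conversely, every estimator $\tilde\nu$ with values in $\M^N(\B)$ satisfies
\[
\sup_{\mu^1,\ldots,\mu^L\in\M(\B)}\big(\E\,\F(\tilde\nu)-\F^*\big)
\geq c_{p,d}\big((nL)^{-1/2}+N^{-3/4-\varepsilon_{p,d}}\big).
\]
Thus, for fixed $L$, the choice $N=\lceil n^{2/3}\rceil$ attains the minimax rate
$n^{-1/2}$ in every dimension. If $\alpha<2/3$ and $d$ is large enough in terms of $p$ and
$\alpha$, no estimator with $O(n^\alpha)$ atoms in $\B$ attains it.
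\end{cor}

\begin{proof}
By \eqref{eq:lip} and \eqref{eq:emp}, $\E\sup_{\M(\B)}|\F_n-\F|\leq p2^{p-1}n^{-1/2}$.
Since $\F(\hat\nu)\leq\min_Y\F(\nu_Y)+2\sup|\F_n-\F|$, Theorem \ref{th:upper} gives the
first bound.

The second term of the lower bound comes from Theorem \ref{th:lower}. For the first term,
let $\tau=1/(8\sqrt{nL})$ and $\mu_\pm=(\frac12\pm\tau)\delta_0+(\frac12\mp\tau)\delta_x$,
where $\|x\|=1$. Take all targets equal to $\mu_+$, or all equal to $\mu_-$. In both cases
$\F^*=0$. For every $\nu$,
\[
SW_p^p(\mu_+,\nu)+SW_p^p(\mu_-,\nu)\geq2^{1-p}SW_p^p(\mu_+,\mu_-)
=2^{2-p}\tau\int|\theta_1|^p\,d\sigma(\theta).
\]
The two laws of the data have Kullback--Leibler divergence at most $11nL\tau^2$, hence
total variation distance at most $1/2$ by Pinsker's inequality. One of the two risks is
therefore at least $c\tau$. Finally, $\alpha(3/4+\varepsilon_{p,d})<1/2$ when $\alpha<2/3$
and $d$ is large.
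\end{proof}

\section{Discussion of the results}\label{sec:disc}

\subsection{Sample complexity of sparse barycenters}

For $SW_p^p$, the elementary bounds \eqref{eq:lip} and \eqref{eq:emp} already remove the
factor $\sqrt N$ from the estimate of \cite{PPC}. Since $\mu_\pm$ have two atoms, the proof
above also confirms the optimality of $n^{-1/2}$ expected there. The dependence on $N$
thus lies in the approximation error. An excess cost $\eta$ is achieved with
$O(\eta^{-2})$ samples per target and $O(\eta^{-4/3})$ particles, whereas $W_p^p$ can
require $\eta^{-d/p}$ particles.

\subsection{Tightness of the result}

\paragraph{High dimension}
Let $\gamma_{p,d}=\sup\{\gamma:\mathcal E_N=O(N^{-\gamma})\}$. For $p\geq2$ and any $L$,
\[
\frac34+\frac1{\max(d,4)}\leq\gamma_{p,d}\leq\frac34+\varepsilon_{p,d},
\qquad\text{so}\qquad \inf_d\gamma_{p,d}=\lim_{d\to\infty}\gamma_{p,d}=\frac34 .
\]
The same holds for $\overline{\mathcal E}_N$. For quantization in the distance $SW_2$, the
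limiting exponent is $3/8$. Inequality \eqref{eq:beta} with $m=4$ shows that, for
$d\geq43$, some measure on $\B$ cannot be approximated in $SW_2$ at rate $N^{-1/2}$ by
elements of $\M^N(\B)$.

\paragraph{Equal weights in low dimension}
Let all targets be $\mu=(1-\frac1{2N})\delta_0+\frac1{2N}\delta_x$ with $\|x\|=1$. On one
of the intervals $(\frac{i-1}N,\frac iN)$, the quantile function of $\mu_\theta$ equals
$0$ on one half and $\ip\theta x$ on the other, while that of $(\nu_Y)_\theta$ is constant.
Hence $\overline{\mathcal E}_N\geq c/N$, and Theorem \ref{th:upper} is sharp up to
$(\log N)^3$ for $d\leq4$.

\subsection{Origin of the tools}

Random halving along a matching is a standard device of discrepancy theory \cite{MWW}.
The mean square estimate in Proposition \ref{prop:gap} is a form of Roth's orthogonality
argument \cite{Roth}, now called the high-low inequality \cite{CPZ}. The step specific to
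this paper is the choice of pairs through Yomdin's theorem. It bounds the nonnegative
count of straddling pairs by a count of points in a slab, plus a function with many
vanishing moments. In the lower bound, the use of lattices to create gaps is classical
(see for instance \cite{Fal}), and so is the comparison of volumes. The new ingredient is
the nested arrangement that isolates one lattice for each direction used.

\section{Conclusion}

For $p\geq2$ and measures on a ball, the best approximation exponent of sparse sliced
barycenters that holds in all dimensions is $3/4$. The exact value of $\gamma_{p,d}$ and
the range $p<2$ are not settled here. Our constants depend on $d$ and we have not tracked
them, so the results say nothing about the regime where $d$ grows with $N$.

\appendix

\section{A second order bound on the line}\label{app:1d}

\begin{lem}\label{lem:1d}
Let $p\geq2$ and let $\alpha,\beta$ be probability measures on $[-1,1]$. There is a bounded
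function $\phi$ such that, for every probability measure $\alpha'$ on $[-1,1]$, with
$G=H_{\alpha'}-H_\alpha$,
\[
W_p^p(\beta,\alpha')\leq W_p^p(\beta,\alpha)+\int_{-1}^1\phi\,G\,dt
+C\sup_{u\in[0,1]}\mathcal R(u),\qquad
\mathcal R(u):=\int_{-1}^1|G|\,\mathbf 1\{|H_\alpha-u|\leq|G|\}\,dt .
\]
\end{lem}

\begin{proof}
Write $f=|\cdot|^p$, $Q=Q_\beta$ and $H=H_\alpha$. We have
\[
f(Q(u)-Q_\alpha(u))=f(Q(u)-1)+\int_{-1}^1f'(Q(u)-t)\,\mathbf 1\{u\leq H(t)\}\,dt .
\]
Integrating in $u$, and doing the same for $\alpha'$, we get
\[
W_p^p(\beta,\alpha')-W_p^p(\beta,\alpha)=\int_{-1}^1\int_{H(t)}^{H(t)+G(t)}f'(Q(u)-t)\,du\,dt .
\]
Set $\phi(t)=f'(Q(H(t))-t)$. The function $f'$ is Lipschitz on $[-2,2]$ and $Q$ is
monotone. So the right-hand side is at most
$\int\phi G+C\int|G|\,|Q(H+G)-Q(H)|$. Since $Q(v)\leq s$ is equivalent to $v\leq H_\beta(s)$,
\[
|Q(H+G)-Q(H)|\leq\int_{-1}^1\mathbf 1\{|H-H_\beta(s)|\leq|G|\}\,ds .
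\]
By Fubini's theorem, the remainder is at most $C\int_{-1}^1\mathcal R(H_\beta(s))\,ds$.
\end{proof}

\section{Pairs that rarely straddle a gap}\label{app:pairs}

\subsection{Choice of the pairs}

We use the quantitative Sard theorem for polynomials in the following special case. It
makes no assumption on the size of the coefficients.

\begin{thm}[Yomdin \cite{Yom}, see also \cite{YC}]\label{th:yomdin}
There is an integer $D=D(d)\geq2$ such that, for every real polynomial $f$ of degree at most
$d$ on $\R^d$, the set $\{f(x):x\in[0,1]^d,\ \|\nabla f(x)\|\leq1\}$ is covered by $D-1$
intervals of length $1$.
\end{thm}

A \emph{$\rho$-cube} is a set $\rho(z+[0,1)^d)$ with $z\in\mathbb Z^d$. Families of points
may contain repetitions.

\begin{lem}\label{lem:pair}
Let $x_1,\ldots,x_D$ lie in a $\rho$-cube. There are indices $i\neq i'$ and vectors
$v_1,\ldots,v_D\in\R^d$ such that $\sum_j\|v_j\|\leq D^4\rho$ and
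\begin{equation}\label{eq:quad}
f(x_i)-f(x_{i'})=\sum_j\ip{v_j}{\nabla f(x_j)}
\quad\text{for every polynomial $f$ of degree at most $d$.}
\end{equation}
\end{lem}

\begin{proof}
By translation and scaling, the cube is $[0,1)^d$. Put $|f|_*=\max_j\|\nabla f(x_j)\|$ and
$q=\binom D2$. Suppose that for each pair $e=\{i,i'\}$ some $f_e$ of degree at most $d$
satisfies $|f_e|_*\leq1$ and $|f_e(x_i)-f_e(x_{i'})|>D^4$. Let $f=q^{-1}\sum_es_ef_e$, with
$s_e$ independent and uniform on $[-1,1]$, so that $|f|_*\leq1$. Conditioning on all the
coefficients except $s_e$ gives
\[
\mathbb P\big(|f(x_i)-f(x_{i'})|\leq1\big)\leq q/D^4 .
\]
As $q^2<D^4$, for some realization the $D$ values $f(x_j)$ are pairwise more than $1$
apart. This contradicts Theorem \ref{th:yomdin}.

Hence some pair satisfies $|f(x_i)-f(x_{i'})|\leq D^4|f|_*$ for all $f$. The map
$(\nabla f(x_j))_j\mapsto f(x_i)-f(x_{i'})$ is then a well defined linear form of norm at
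most $D^4$ on a subspace of $(\R^d)^D$, normed by $\max_j\|\cdot\|$. A Hahn--Banach
extension provides the $v_j$.
\end{proof}

Let $(x_i)_{i\in I}$ be a finite family. We call a set $\mathcal P$ of disjoint pairs of
indices \emph{$\rho$-admissible} if the following two conditions hold.
\begin{itemize}
\item Each $e\in\mathcal P$ is given by Lemma \ref{lem:pair}, applied to a set $I_e\subset I$
of $D$ indices whose points lie in one $\rho$-cube. We denote the corresponding vectors by
$(v_{e,j})_{j\in I_e}$.
\item Each $\rho$-cube is used by at most $2^dD$ pairs.
\end{itemize}
Let $r_\theta(t)$ be the number of pairs $\{i,i'\}\in\mathcal P$ that \emph{straddle} $t$,
meaning that $t$ is strictly between $\ip\theta{x_i}$ and $\ip\theta{x_{i'}}$. Let
$\#_\theta(s,t)$ be the number of $i\in I$ with $\ip\theta{x_i}$ strictly between $s$ and $t$.

\subsection{The mean square estimate}

\begin{prop}\label{prop:gap}
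Let $\mathcal P$ be $\rho$-admissible with $K$ pairs, and let $0<h\leq\sqrt d\rho$. There is
a function $Z_h\geq0$ on $\Sph$ with $\int Z_h^2\,d\sigma\leq CK$ such that, for all $\theta$
and all $t\notin\{\ip\theta{x_i}:i\in I\}$,
\[
r_\theta(t)\leq C\,\frac{\rho^2}{h^2}
\Big(\min\{\#_\theta(t-h,t),\ \#_\theta(t,t+h)\}+Z_h(\theta)\Big).
\]
\end{prop}

\begin{proof}
By scaling, assume $\rho=1$. For $e=\{i,i'\}\in\mathcal P$, let $u_e=x_i-x_{i'}$ and let
$\lambda_e$ be the uniform probability on the segment $[x_{i'},x_i]$. The $\R^d$-valued
measure
\[
\omega_e=u_e\lambda_e-\sum_{j\in I_e}v_{e,j}\,\delta_{x_j}
\]
is supported in one unit cube and has total variation at most $C$. By \eqref{eq:quad},
\begin{equation}\label{eq:moments}
\int\ip{\nabla f}{d\omega_e}=0\quad\text{for every polynomial $f$ of degree at most $d$.}
\end{equation}
Let $\eta_\theta$ be the image of the signed measure
$\sum_e\ip\theta{u_e}\ip\theta{\omega_e}$ under $x\mapsto\ip\theta x$. Fix a smooth
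probability density $\chi$ with compact support in $(0,1)$, and put
\[
\Psi_\theta(t)=\int\frac1h\chi\Big(\frac{t-s}h\Big)\,d\eta_\theta(s),\qquad
Z_h(\theta)=h\|\Psi_\theta\|_\infty+h\|\Psi_{-\theta}\|_\infty .
\]

\emph{Step 1: the pointwise bound.}
The segment of $e$ contributes a nonnegative measure to $\eta_\theta$, with density
$|\ip\theta{u_e}|$ on its projection. Write $\#=\#_\theta(t-h,t)$. For all but at most $\#$
of the pairs that straddle $t$, this projection contains $[t-h,t]$, so the segment
contributes at least $h$ to $\Psi_\theta(t)$. Each index lies in at most $2^dD$ sets $I_e$,
so it contributes an atom of absolute mass at most $C$ to $\eta_\theta$. Therefore
\[
\Psi_\theta(t)\geq h\,(r_\theta(t)-\#)-C\#/h .
\]
As $h\leq\sqrt d$, we obtain $r_\theta(t)\leq Ch^{-2}(\#+Z_h(\theta))$. Replacing
$(\theta,t)$ by $(-\theta,-t)$ gives the bound with $\#_\theta(t,t+h)$.

\emph{Step 2: Fourier transform.}
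Let $\hat\omega_e(\xi)=\int\exp(-\mathrm i\ip\xi x)\,d\omega_e(x)$ and
\[
\Gamma_e(\xi)=\ip\xi{u_e}\ip\xi{\hat\omega_e(\xi)},\qquad\Gamma=\sum_e\Gamma_e ,
\]
with bilinear brackets. Then $\hat\eta_\theta(s)=s^{-2}\Gamma(s\theta)$. Fourier inversion,
the bound $|\hat\chi(s)|\leq C(1+|s|)^{-2}$ and the Cauchy--Schwarz inequality give
$\|\Psi_\theta\|_\infty^2\leq Ch^{-1}\int(1+h|s|)^{-2}|\hat\eta_\theta(s)|^2ds$. In polar
coordinates,
\begin{equation}\label{eq:Z}
\int Z_h^2\,d\sigma\leq Ch\int_{\R^d}\frac{|\Gamma(\xi)|^2}{\|\xi\|^{d+3}(1+h\|\xi\|)^2}\,d\xi .
\end{equation}

\emph{Step 3: high frequencies.}
We have $\Gamma(\xi)=\xi^\top\hat\Omega(\xi)\xi$ for the matrix-valued measure
$\Omega=\sum_eu_e\omega_e^\top$. Fix a smooth compactly supported $\varphi$ with
$|\hat\varphi|\geq1$ on $\B$, and put $\varphi_S=S^d\varphi(S\,\cdot)$. For $S\geq1$, the
functions $\varphi_S*(u_e\omega_e^\top)$ have $L^2$ norm at most $CS^{d/2}$, and each point
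lies in at most $C$ of their supports. By Plancherel's theorem,
\begin{equation}\label{eq:high}
\int_{\|\xi\|\leq S}|\Gamma|^2\leq CS^4\|\varphi_S*\Omega\|_{L^2}^2\leq CKS^{d+4}
\qquad(S\geq1).
\end{equation}

\emph{Step 4: low frequencies.}
Let $z_e\in\mathbb Z^d$ be the corner of the cube of $e$. Then
\[
\exp(\mathrm i\ip\xi{z_e})\,\Gamma_e(\xi)
=\ip\xi{u_e}\sum_{j\geq0}\frac{(-\mathrm i)^j}{j!}\int\ip\xi{x-z_e}^j\,\ip\xi{d\omega_e(x)} .
\]
The terms with $j<d$ vanish, by \eqref{eq:moments} applied to $f(x)=\ip\xi{x-z_e}^{j+1}$.
This entire function of $\xi$ is bounded by $C$ on the complex polydisc of radius $2$. By
Cauchy's estimates it equals $\sum_{|\alpha|\geq d+2}a_{e,\alpha}\xi^\alpha$ with
$|a_{e,\alpha}|\leq C2^{-|\alpha|}$. Each corner occurs at most $2^dD$ times, so Parseval's
identity gives
\[
\Big\|\sum_ea_{e,\alpha}\exp(-\mathrm i\ip\cdot{z_e})\Big\|_{L^2([-\pi,\pi]^d)}
\leq C2^{-|\alpha|}\sqrt K .
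\]
For $\|\xi\|\leq S\leq1$ we have $|\xi^\alpha|\leq S^{d+2}$. Summing over $\alpha$ with the
triangle inequality,
\begin{equation}\label{eq:low}
\int_{\|\xi\|\leq S}|\Gamma|^2\leq CKS^{2d+4}\qquad(S\leq1).
\end{equation}

Finally, split \eqref{eq:Z} into the shells $S/2<\|\xi\|\leq S$ with $S\in2^{\mathbb Z}$.
By \eqref{eq:high} and \eqref{eq:low},
\[
\int Z_h^2\,d\sigma\leq CK\Big(h\sum_{S\leq1}S^{d+1}+\sum_{S>1}\frac{hS}{(1+hS)^2}\Big)
\leq CK. \qedhere
\]
\end{proof}

\section{Proofs of the main results}\label{app:proofs}

\subsection{Upper bound}\label{app:upper}

Here $p\geq2$ and the targets are fixed. To \emph{merge} a pair of points of mass $1/M$ is
to move the mass of one onto the other.

\begin{lem}\label{lem:level}
Let $M\geq4$ and $\nu\in\M(\B)$ with $\nu\geq\frac1M\sum_{i\in I}\delta_{x_i}$. Let
$\mathcal P$ be $\rho$-admissible for $(x_i)_{i\in I}$, with $K$ pairs and $\rho\leq1$.
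The pairs can be merged so that the resulting measure $\nu'$ satisfies
\[
\F(\nu')\leq\F(\nu)+C\,\frac{(\log M)^2}M\,\big(1+\rho K^{1/4}\big).
\]
\end{lem}

\begin{proof}
Let $\nu'=\nu+\frac1M\sum_{e=\{i,i'\}}s_e(\delta_{x_i}-\delta_{x_{i'}})$, with independent
uniform signs $s_e$. It is enough to bound $\E\,\F(\nu')$. Fix $\theta$ and apply Lemma
\ref{lem:1d} to $\alpha=\nu_\theta$, $\alpha'=\nu'_\theta$ and $\beta=\mu^\ell_\theta$.
The linear term has mean zero, and $\mathcal R$ does not depend on $\ell$. It remains to
bound the average over $\theta$ of $\E\sup_u\mathcal R(u)$. We ignore the finitely many
values $t=\ip\theta{x_i}$.

The variable $MG(t)$ is a sum of $r_\theta(t)$ independent signs. As $t$ varies, at most
$2K\leq M$ different nonempty sums occur. By Hoeffding's inequality, with probability at
least $1-2M^{-3}$,
\begin{equation}\label{eq:hoeff}
M|G(t)|\leq3\sqrt{r_\theta(t)\log M}\quad\text{for all }t .
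\end{equation}
Since $\mathcal R\leq2$, the complementary event contributes at most $4M^{-3}$.

Assume \eqref{eq:hoeff}, fix $u$, and let $t_u=Q_\alpha(u)$. The $\alpha$-mass strictly
between $t_u$ and $t$ is at most $|H_\alpha(t)-u|$. Hence every $t$ that contributes to
$\mathcal R(u)$ satisfies
\begin{equation}\label{eq:poor}
\#_\theta(t_u,t)\leq M|G(t)|\leq3\sqrt{r_\theta(t)\log M}\leq3\sqrt{K\log M}.
\end{equation}
Put $h_j=2^{-j}\sqrt d\rho$ and $J=\lceil\log_2M\rceil$. We sort these $t$ by their distance
to $t_u$.
\begin{itemize}
\item If $|t-t_u|>h_0$, each pair that straddles $t$ has a point projecting strictly
between $t_u$ and $t$. So $r_\theta(t)\leq\#_\theta(t_u,t)$, and \eqref{eq:poor} yields
$r_\theta(t)\leq9\log M$ and $|G(t)|\leq9(\log M)/M$.
\item If $h_j<|t-t_u|\leq2h_j$ with $1\leq j\leq J$, one of the intervals $(t-h_j,t)$ and
$(t,t+h_j)$ lies between $t_u$ and $t$. Proposition \ref{prop:gap} and \eqref{eq:poor} give
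$r_\theta(t)\leq C(\rho/h_j)^2(\sqrt{K\log M}+Z_{h_j}(\theta))$. These $t$ form a set of
length at most $2h_j$.
\item The points with $|t-t_u|\leq h_J$ form a set of length at most $C/M$, and $|G|\leq1$.
\end{itemize}
Using \eqref{eq:hoeff} in the second case and summing, we get
\[
\sup_u\mathcal R(u)\leq C\,\frac{\log M}M+C\,\frac{\rho\sqrt{\log M}}M
\sum_{j=1}^J\Big((K\log M)^{1/4}+Z_{h_j}(\theta)^{1/2}\Big).
\]
The lemma follows because $\int Z_{h_j}^{1/2}d\sigma\leq CK^{1/4}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
Put $\gamma=\frac34+\frac1{\max(d,4)}\leq1$. We first show that, for even $M\geq4$ and
$X\in\B^M$, there is $X'\in\B^{M/2}$ with
\begin{equation}\label{eq:half}
\F(\nu_{X'})\leq\F(\nu_X)+C(\log M)^3M^{-\gamma}.
\end{equation}
Call an index \emph{free} until it has been paired, and let $J=\lceil\log_2M\rceil$. In
each $2^{-J}$-cube, pair and merge indices arbitrarily until at most one is free. By
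\eqref{eq:lip}, this costs at most $C/M$.

Next take $\rho=2^{-J+1},2^{-J+2},\ldots,1$ in turn, and let $I$ be the set of indices
that are free at the start of the round. While a $\rho$-cube contains at least $D$ free
indices, apply Lemma \ref{lem:pair} to $D$ of them and pair the two indices it selects. The
previous round left fewer than $D$ free indices in each $\rho/2$-cube, so each $\rho$-cube
starts with fewer than $2^dD$. The pairs of the round are therefore $\rho$-admissible, and
their number is $K\leq\min(M,C\rho^{-d})$. Hence
\[
\rho K^{1/4}\leq C\min\big(\rho M^{1/4},\rho^{1-d/4}\big)\leq CM^{1-\gamma}.
\]
Indeed, for $d\leq4$ the second term of the minimum is at most $1$. For $d>4$, use the
first term if $\rho\leq M^{-1/d}$ and the second otherwise. Every index of $I$ still carries
its mass $1/M$, so Lemma \ref{lem:level} merges these pairs at a cost of at most
$C(\log M)^2M^{-\gamma}$.

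After the last round, the number of free indices is even and less than $3^dD$. Pairing and
merging them costs at most $C/M$. We now have $M/2$ points of mass $2/M$, and summing over
the $J$ rounds proves \eqref{eq:half}.

By \eqref{eq:lip} and \eqref{eq:emp}, the minimum of $\F(\nu_X)$ over $X\in\B^{2^sN}$ tends
to $\F^*$ as $s\to\infty$. Applying \eqref{eq:half} $s$ times and letting $s\to\infty$,
\[
\min_{Y\in\B^N}\F(\nu_Y)-\F^*\leq C\sum_{s\geq1}\big(\log(2^sN)\big)^3(2^sN)^{-\gamma}
\leq C(\log N)^3N^{-\gamma}. \qedhere
\]
\end{proof}

\subsection{Lower bound}\label{app:lower}

Put $k=d-1$ and $\kappa=1/(8k)$, and write $\R^d=\R^k\times\R$. Fix an integer $m\geq1$, on
which constants may now depend. The measure $\mu$ is carried by the origin and by finite
blocks indexed by the integers $g\geq2$. Each block handles one range of values of $N$.

\paragraph{The points of a block}
We omit $g$ from the notation. Define
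\[
q_1=2^g,\qquad q_{i+1}=q_i^2,\qquad w_i=\kappa^i/q_i^2\quad(1\leq i\leq m),\qquad
w_{m+1}=0,\qquad A=q_{m+1},
\]
and the scales
\[
\epsilon_1=\frac1{96k\sqrt d\,g^2q_1},\qquad
\epsilon_{i+1}=\frac{w_i\epsilon_i}{96k\,q_{i+1}A}\quad(1\leq i\leq m),\qquad
\epsilon=\epsilon_{m+1}.
\]
Let $\Lambda_i=\{0,\ldots,q_i-1\}^k$, and let $M$ be the cardinality of
$\Lambda_1\times\cdots\times\Lambda_{m+1}$. As $q_1\cdots q_{m+1}=A^{2-2^{-m}}$,
\begin{equation}\label{eq:sizes}
M=A^{k(2-2^{-m})},\qquad \epsilon\geq c\,g^{-2}A^{-m-4}.
\end{equation}
For $\mathbf a=(a_1,\ldots,a_{m+1})\in\Lambda_1\times\cdots\times\Lambda_{m+1}$, put
$s_0(\mathbf a)=0$, $s_i(\mathbf a)=w_1a_1+\cdots+w_ia_i$ and
\[
x_{\mathbf a}=\Big(0,\frac1g\Big)+\sum_{i=1}^{m+1}\epsilon_i
\Big(a_i,\ \frac1A\Big[\ip{a_i}{s_{i-1}(\mathbf a)}+\frac{w_i}2\|a_i\|^2\Big]\Big).
\]
The first $m$ terms range over grids lifted to paraboloids, and the last one over a sheared
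flat lattice. We have $\|s_i(\mathbf a)\|_\infty\leq\sum_j\kappa^j\leq1$, so the $i$-th term
has norm at most $3k\epsilon_iq_i$. Therefore
\begin{equation}\label{eq:block}
\|x_{\mathbf a}-(0,1/g)\|\leq6k\epsilon_1q_1=\frac1{16\sqrt d\,g^2},
\end{equation}
and all blocks lie in $\B$.

\paragraph{The directions of a block}
For $\mathbf j=(j_1,\ldots,j_m)\in\Lambda_1\times\cdots\times\Lambda_m$ and
$z\in\Lambda_{m+1}$, let
\[
B_{\mathbf j,z}=\{b\in\R^k:\|b-z-s_m(\mathbf j)\|_\infty\leq w_m/4\}.
\]
For $2\leq i\leq m$ we have $(q_i-1)w_i+w_i/4\leq q_iw_i=\kappa w_{i-1}$. By downward
induction, every $b\in B_{\mathbf j,z}$ satisfies
\begin{equation}\label{eq:digits}
\|b-z-s_i(\mathbf j)\|_\infty\leq w_i/4\quad(1\leq i\leq m),\qquad
\|b-z\|_\infty\leq q_1w_1\leq1/8 .
\end{equation}
Thus $b$ determines $z$, then $j_1$, then $j_2$, and so on. The cubes $B_{\mathbf j,z}$ are
therefore disjoint. They lie in $[-A,A]^k$ and have volume $(w_m/2)^k\geq cA^{-k}$. Put
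$v_b=(-b,A)$, so that $\|v_b\|\leq\sqrt dA$, and for $b\in B_{\mathbf j,z}$ define
\[
T_b(x)=\epsilon^{-1}\ip{v_b}{x_{(\mathbf j,0)}-x}.
\]

\begin{lem}[Isolation of one lattice]\label{lem:iso}
Let $b\in B_{\mathbf j,z}$.
\begin{itemize}
\item[(i)] For $a\in\Lambda_{m+1}$, we have $|T_b(x_{(\mathbf j,a)})-\ip az|\leq1/8$.
\item[(ii)] If $x$ is any other point of any block, or the origin, then $|T_b(x)|\geq12kA^2$.
\end{itemize}
\end{lem}

\begin{proof}
We have $\ip{v_b}{x_{\mathbf a}}=A/g+\sum_i\epsilon_i\lambda_i(\mathbf a)$, where
\[
\lambda_i(\mathbf a)=\frac{w_i}2\|a_i\|^2-\ip{a_i}{b-s_{i-1}(\mathbf a)},\qquad
|\lambda_i(\mathbf a)|\leq3kq_iA .
\]
Note that $\lambda_i$ depends only on $a_1,\ldots,a_i$. Hence
$T_b(x_{(\mathbf j,a)})=\ip a{b-s_m(\mathbf j)}$, which differs from $\ip az$ by at most
$kAw_m/4=k\kappa^m/4$. This proves (i).

For (ii), suppose first that $x=x_{\mathbf a}$ belongs to block $g$. Let $i\leq m$ be the
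first index with $y:=a_i-j_i\neq0$, and put $\zeta=b-z-s_i(\mathbf j)$. Expanding the
squares,
\[
\lambda_i(\mathbf a)-\lambda_i(\mathbf j,0)=-\ip yz+\Big(\frac{w_i}2\|y\|^2-\ip y\zeta\Big).
\]
Since $y$ is an integer vector, \eqref{eq:digits} gives
$|\ip y\zeta|\leq\frac{w_i}4\|y\|_1\leq\frac{w_i}4\|y\|^2$. Also
$w_i\|y\|^2\leq k\kappa^i\leq1/8$. The bracket thus lies in $[w_i/4,1/2]$, while $\ip yz$ is
an integer. It follows that $|\lambda_i(\mathbf a)-\lambda_i(\mathbf j,0)|\geq w_i/4$.
The later indices contribute at most
\[
\sum_{i'>i}6kq_{i'}A\epsilon_{i'}=\frac1{16}\sum_{i'=i}^mw_{i'}\epsilon_{i'}
\leq\frac{w_i\epsilon_i}8
\]
to $\epsilon|T_b(x)|$. Hence
$\epsilon|T_b(x)|\geq w_i\epsilon_i/8\geq w_m\epsilon_m/8=12kA^2\epsilon$.

By \eqref{eq:block}, a point $x$ of any block $g'$ satisfies
$|\ip{v_b}x/A-1/g'|\leq1/(16g'^2)$. For $g'\neq g$ we have
$|1/g-1/g'|\geq1/(2\min(g,g')^2)$. So
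$\epsilon|T_b(x)|\geq A/(4g^2)\geq w_m\epsilon_m/8$, and the same bound holds for $x=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
Give $x_{\mathbf a}$ the mass $u_{\mathbf a}/(g^2M)$, where $u\in[0,1]^M$ will be chosen
separately for each block. As $\sum_{g\geq2}g^{-2}<1$, placing the remaining mass at the
origin defines $\mu\in\M(\B)$. Fix a block $g$.

\emph{Step 1: test functions.}
Let $\cas=\cos+\sin$. Let $\psi$ be the continuous function that equals $\cas(2\pi t/A)$ on
$[t-\frac14,t+\frac14]$ for each integer $0\leq t\leq kA^2$, vanishes outside
$[-\frac34,kA^2+\frac34]$, and is affine on the remaining intervals. Let
$b\in B_{\mathbf j,z}$. By Lemma \ref{lem:iso}, $\psi$ is constant within distance $1/8$ of
$T_b(x)$, for every atom $x$ of $\mu$. For such $x$ and every $y\in\R^d$,
\[
|\psi(T_b(x))-\psi(T_b(y))|\leq3\,\big(8|T_b(x)-T_b(y)|\big)^p .
\]
Put $\theta_b=v_b/\|v_b\|$. Both sides depend only on $\ip{\theta_b}x$ and $\ip{\theta_b}y$.
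Integrating against an optimal coupling of the projections gives, for every $\nu\in\M(\B)$,
\[
W_p^p(\mu_{\theta_b},\nu_{\theta_b})\geq c\,(\epsilon/A)^p\,
\Big|\int\psi\circ T_b\;d(\mu-\nu)\Big| .
\]
Let $\varphi_{\mathbf j,z}$ be the average of $\psi\circ T_b$ over $b\in B_{\mathbf j,z}$.
The chart $b\mapsto\theta_b$ is injective, and in this chart $\sigma$ has density at least
$cA^{-k}$ on $[-A,A]^k$. Summing over the disjoint cubes,
\begin{equation}\label{eq:test}
SW_p^p(\mu,\nu)\geq c\,A^{-2k}(\epsilon/A)^p
\sum_{\mathbf j,z}\Big|\int\varphi_{\mathbf j,z}\,d(\mu-\nu)\Big| .
\end{equation}

\emph{Step 2: choice of the masses.}
Define $\Phi(\nu)\in\R^M$ by
$\Phi(\nu)_{\mathbf j,z}=g^2MA^{-k/2}\int\varphi_{\mathbf j,z}\,d\nu$. By Lemma \ref{lem:iso},
\[
\Phi(\mu)_{\mathbf j,z}=A^{-k/2}\sum_{a\in\Lambda_{m+1}}
\cas\big(2\pi\ip az/A\big)\,u_{(\mathbf j,a)}=:(Uu)_{\mathbf j,z},
\]
whatever the masses of the other blocks. The identity
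$\cas s\,\cas t=\cos(s-t)+\sin(s+t)$ shows that $U$ is an orthogonal matrix. So
$U[0,1]^M$ has volume $1$.

The numbers $g$, $A$ and $1/\epsilon$ are at most $M^C$. For $N\leq M$, the map
$(Y,\pi)\mapsto\Phi(\sum_{i=1}^N\pi_i\delta_{y_i})$ is therefore $M^C$-Lipschitz from a
subset of $[-1,1]^{(d+1)N}$ with the maximum norm to $(\R^M,\|\cdot\|_1)$. Consequently
$\Phi(\M^N(\B))$ is covered by $M^{C_1N}$ balls of $\ell^1$-radius $M/100$, where
$C_1\geq1$ depends only on $d$ and $m$. Put $N_g=\lfloor M/(C_1\log M)\rfloor$.

A ball of $\ell^1$-radius $M/50$ has volume $(M/25)^M/M!\leq9^{-M}$. For $N=N_g$, the
doubled balls of the covering have total volume at most $3^M9^{-M}<1$. We can thus choose
$u\in[0,1]^M$ so that
\[
\|\Phi(\mu)-\Phi(\nu)\|_1\geq M/100\quad\text{for all }\nu\in\M^{N_g}(\B).
\]
If $N_g=0$, any $u$ will do. This choice does not depend on $p$.

\emph{Step 3: conclusion.}
By \eqref{eq:test} and \eqref{eq:sizes}, every $\nu\in\M^{N_g}(\B)$ satisfies
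\[
SW_p^p(\mu,\nu)\geq c\,g^{-2-2p}A^{-3k/2-p(m+5)}=c\,g^{-2-2p}M^{-\beta_m},
\qquad\beta_m:=\frac{3+2p(m+5)/k}{4-2^{1-m}} .
\]
Given $N\geq1$, take the least $g\geq2$ with $N_g\geq N$. Passing from $g$ to $g+1$
multiplies $M$ by a constant, so $M\leq CN\log(2N)$ and $g\leq C\log(2N)$. Hence
\begin{equation}\label{eq:beta}
SW_p^p(\mu,\nu)\geq c\,(\log2N)^{-C}N^{-\beta_m}\quad\text{for all }\nu\in\M^N(\B).
\end{equation}
Finally take $m=\lceil\log_2d\rceil$. Then $2^{1-m}\leq2/d\leq1$, and
\[
\beta_m-\frac34=\frac{\frac34\,2^{1-m}+2p(m+5)/k}{4-2^{1-m}}
\leq\frac1{2d}+\frac23\,\varepsilon_{p,d}<\varepsilon_{p,d}.
\]
The strict inequality absorbs the logarithm in \eqref{eq:beta}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AC} M. Agueh and G. Carlier. Barycenters in the Wasserstein space.
\emph{SIAM J. Math. Anal.}, 43:904--924, 2011.
\bibitem{ALHK} E. Akbari, J. Liu, K. Hamm and S. Kolouri. Sliced Wasserstein sketches with
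error certificates. arXiv:2610.20788, 2026.
\bibitem{BL} S. Bobkov and M. Ledoux. One-dimensional empirical measures, order statistics,
and Kantorovich transport distances. \emph{Mem. Amer. Math. Soc.}, 261, 2019.
\bibitem{BRPP} N. Bonneel, J. Rabin, G. Peyr\'e and H. Pfister. Sliced and Radon Wasserstein
barycenters of measures. \emph{J. Math. Imaging Vision}, 51:22--45, 2015.
\bibitem{CPZ} A. Cohen, C. Pohoata and D. Zakharov. Lower bounds for incidences.
arXiv:2409.07658, 2024.
\bibitem{Fal} K. J. Falconer. On the Hausdorff dimensions of distance sets.
\emph{Mathematika}, 32:206--212, 1985.
\bibitem{GL} S. Graf and H. Luschgy. \emph{Foundations of Quantization for Probability
Distributions}. Lecture Notes in Math. 1730, Springer, 2000.
\bibitem{MBW} T. Manole, S. Balakrishnan and L. Wasserman. Minimax confidence intervals for
the sliced Wasserstein distance. \emph{Electron. J. Stat.}, 16:2252--2345, 2022.
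\bibitem{Mat95} J. Matou\v sek. Tight upper bounds for the discrepancy of half-spaces.
\emph{Discrete Comput. Geom.}, 13:593--601, 1995.
\bibitem{Mat96} J. Matou\v sek. Improved upper bounds for approximation by zonotopes.
\emph{Acta Math.}, 177:55--73, 1996.
\bibitem{MWW} J. Matou\v sek, E. Welzl and L. Wernisch. Discrepancy and approximations for
bounded VC-dimension. \emph{Combinatorica}, 13:455--466, 1993.
\bibitem{Nad} K. Nadjahi, A. Durmus, L. Chizat, S. Kolouri, S. Shahrampour and
U. \c Sim\c sekli. Statistical and topological properties of sliced probability divergences.
\emph{NeurIPS}, 2020.
\bibitem{NWS} J. Niles-Weed and J. Shkrob. Nearly sharp comparison results for sliced and
max-sliced Wasserstein distances. arXiv:2608.13374, 2026.
\bibitem{PPC} L. Portales, E. Pauwels and E. Cazelles. Sample complexity of optimal transport
barycenters with discrete support. arXiv:2505.21274, 2025.
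\bibitem{RPDB} J. Rabin, G. Peyr\'e, J. Delon and M. Bernot. Wasserstein barycenter and its
application to texture mixing. \emph{Scale Space and Variational Methods in Computer
Vision}, 2011.
\bibitem{Roth} K. F. Roth. On a problem of Heilbronn, II. \emph{Proc. London Math. Soc.},
25:193--212, 1972.
\bibitem{TFD} E. Tanguy, R. Flamary and J. Delon. Properties of discrete sliced Wasserstein
losses. \emph{Math. Comp.}, 94, 2025.
\bibitem{Yom} Y. Yomdin. The geometry of critical and near-critical values of differentiable
mappings. \emph{Math. Ann.}, 264:495--515, 1983.
\bibitem{YC} Y. Yomdin and G. Comte. \emph{Tame Geometry with Application in Smooth
Analysis}. Lecture Notes in Math. 1834, Springer, 2004.
\end{thebibliography}

\end{document}
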